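\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,setspace}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\PP}{\mathbb{P}_0}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\setstretch{1.15}
\title{On the exact range of independence between the two directions of Chatterjee's correlation coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent $X$ and $Y$, Chatterjee's coefficients $\xi_n(X,Y)$ and $\xi_n(Y,X)$ are independent in the Gaussian limit. We derive their joint large deviation principle and show that this independence persists at the exponential scale exactly up to a critical curve. Just beyond the curve, a sample with two large coefficients develops a monotone trend of random sign. We also find the Bahadur-optimal symmetrization of Chatterjee's test. The usual symmetrization by the maximum is strictly inefficient against every dependent alternative without a functional relation, and its efficiency can be exactly $1/2$.
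\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d.\ sample from a pair $(X,Y)$ with continuous marginals. We consider the hypothesis $H_0$ that $X$ and $Y$ are independent, and write $\PP$ for probability under $H_0$. Let $\omega(i)$ be the $Y$-rank of the observation whose $X$-rank is $i$. Chatterjee (2021) proposed the coefficient \cite{chatterjee}
$$\xi_n=\xi_n(X,Y)=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|\omega(i+1)-\omega(i)|.$$
It converges almost surely to the measure $\xi(X,Y)\in[0,1]$ of Dette, Siburg \& Stoimenov \cite{dss}, which is $0$ exactly under independence and $1$ exactly when $Y$ is a function of $X$. The reverse coefficient $\xi_n'=\xi_n(Y,X)$ is the same statistic of $\omega^{-1}$. When no direction is preferred, Chatterjee suggested using $\max\{\xi_n,\xi_n'\}$.

Zhang (2023) found the null limit of this maximum by proving that $\sqrt n\xi_n$ and $\sqrt n\xi_n'$ converge to two independent $N(0,2/5)$ variables \cite{zhang}. This raises two questions. First, how far does the independence extend? It must end somewhere, since $\omega$ and $\omega^{-1}$ determine each other, and the large screens that motivate \cite{zhang} use p-values far outside the Gaussian range. Second, if the two directions carry independent evidence, how should they be combined? Under a fixed alternative both coefficients are of order one, so both questions concern joint large deviations under $H_0$.

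For one direction, Liu, Shao \& Xu (2026) proved that the normal tail approximation has relative error $O((1+z^3)/\sqrt n)$ for $0\le z\le n^{1/6}$ \cite{lsx}. Local power is studied in \cite{shi,auddy}. Large deviations of the empirical copula of a random permutation are known \cite{trashorras,kkrw,bdmw}, but $\xi_n$ is not a continuous functional of the copula. The closest work concerns the numbers of descents of $\omega$ and $\omega^{-1}$. Chatterjee \& Diaconis (2017) proved a central limit theorem for them \cite{cd}, and Bercu et al.\ (2024) showed that their joint rate function is the sum of the marginal ones everywhere \cite{bbfr}.

Chatterjee's coefficient behaves differently. We obtain the joint rate function $J$ and the marginal rate function $I$, and prove that
$$J(s,t)=I(s)+I(t)\quad\Longleftrightarrow\quad\lambda(s)+\lambda(t)+3\lambda(s)\lambda(t)\le1,$$
where $\lambda(s)$ is the second eigenvalue of an integral operator defined below. On the diagonal the transition occurs at $\lambda=1/3$, that is, at a coefficient of about $0.227$. A perturbation argument shows that additivity fails beyond the curve. The main difficulty is to show that it does not fail earlier, and this rests on a new sharp Sobolev inequality.

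Section 2 states the large deviation principle, the critical curve and the behavior of the sample on its two sides. Section 3 applies these results to the symmetrized test, and Section 4 discusses what remains open. The proofs are in the Appendix.

\section{Main results}

We write $D(\cdot\|\cdot)$ for relative entropy, $D(\nu)$ for relative entropy with respect to Lebesgue measure, and $\MI$ for mutual information. Norms and inner products refer to Lebesgue measure. A copula is a probability measure on $[0,1]^2$ with uniform marginals, and $\Pi$ is the independence copula. For a copula $\gamma$ let $\sigma(\gamma)=1-3\int|x-y|\,d\gamma\in[-1/2,1]$ be Spearman's footrule, and put
$$I(s)=\min\{D(\gamma):\ \gamma\text{ a copula},\ \sigma(\gamma)=s\}.$$
A minimum over the empty set is $\infty$.

Let $\mathcal M$ be the set of pairs $(P,Q)$, where $P$ is a law of $(U,V,V')$, $Q$ is a law of $(U,V,U')$, and all one-dimensional marginals are uniform on $[0,1]$. It is compact in the weak topology. We call $(P,Q)$ \emph{admissible} if $(U,V)$ and $(U,V')$ under $P$, and $(U,V)$ and $(U',V)$ under $Q$, all have the same law $\mu$. In that case we set
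$$\cH(P,Q)=D(\mu)+\MI_P(V;V'\mid U)+\MI_Q(U;U'\mid V),$$
and otherwise $\cH=\infty$. With $\sigma(P)=1-3E_P|V-V'|$ and $\sigma(Q)=1-3E_Q|U-U'|$, define
$$J(s,t)=\min\{\cH:\sigma(P)=s,\ \sigma(Q)=t\},\qquad J^+(s,t)=\min\{\cH:\sigma(P)\ge s,\ \sigma(Q)\ge t\}.$$

The sample gives an element of $\mathcal M$. Let $C_i=((i-1)/n,i/n]$, and read indices modulo $n$. Under $P_n$, we choose $i$ uniformly and then $(U,V,V')$ uniformly in $C_i\times C_{\omega(i)}\times C_{\omega(i+1)}$. Under $Q_n$, we choose $(V,U,U')$ in the same way from $\omega^{-1}$. Under both, $(U,V)$ has the law $\mu_n$, the empirical checkerboard copula. Finally, let
$$\cA_n(s,t)=\{\xi_n\ge s,\ \xi_n'\ge t\}.$$
All large deviation principles (LDPs) below have speed $n$. The first lemma is proved in Appendix A.1.

\begin{Lem}
Under $H_0$, $(P_n,Q_n)$ satisfies the LDP with rate function $\cH$, the pair $(\xi_n,\xi_n')$ satisfies the LDP with rate function $J$, and each coefficient satisfies the LDP with rate function $I$. We have $J(s,t)\le I(s)+I(t)$. The function $J^+:\mathbb R^2\to[0,\infty]$ is continuous, and
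$$\frac1n\log\PP\{\cA_n(s,t)\}\to-J^+(s,t)\qquad(s,t<1).$$
\end{Lem}

The minimizers in $I$ are minimum information copulas in the sense of \cite{mb}. For a positive continuous symmetric kernel $k$ on $[0,1]^2$, there is exactly one positive continuous $g$ with $g(x)=\int_0^1k(x,y)/g(y)\,dy$ \cite{kn,ks}. Let $g_a$ be this function for the kernel $e^{-a|x-y|}$, $a\in\mathbb R$. Then
$$k_a(x,y)=\frac{e^{-a|x-y|}}{g_a(x)g_a(y)}$$
is the density of a copula $\gamma_a$. Let $K_a$ be the integral operator with kernel $k_a$, and let
$$\lambda_a=\sup\Big\{\langle f,K_af\rangle:\ \textstyle\int f=0,\ \|f\|_2=1\Big\}.$$
The next lemma collects the facts we need about these objects (see Appendix A.2).

\begin{Lem}
\begin{itemize}
\item[(i)] The map $a\mapsto\sigma(\gamma_a)$ is an increasing bijection from $\mathbb R$ onto $(-1/2,1)$. If $s=\sigma(\gamma_a)$, then $I(s)=D(\gamma_a)$ and $I'(s)=a/3$.
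\item[(ii)] For $a\le0$, $\lambda_a=0$. On $(0,\infty)$, $\lambda_a$ increases strictly and continuously from $0$ to $1$.
\item[(iii)] For $a>0$, the function $G=G_a=g_a/\sqrt{2a}$ satisfies $G(x)=G(1-x)$ and
\begin{equation}\label{ode}
G''=a^2G-1/G<0,\qquad G'(0)=aG(0),\qquad a^2G^2\le\min\{1,a/2\}.
\end{equation}
The operator $K_a$ is the inverse of $h\mapsto h-(G^2h')'$ with Neumann boundary conditions. The eigenvalue $\lambda_a$ is simple and has a strictly increasing eigenfunction $\phi_a$ with $\|\phi_a\|_2=1$.
\end{itemize}
\end{Lem}

The following inequality is the main step (see Appendix A.3). Its exponent cannot be increased, as is seen by taking $h=1+\epsilon\phi_a$.

\begin{Lem}
Let $a>0$ and $q=1+1/\lambda_a$. For every $h\in H^1(0,1)$,
$$\|h\|_q^2\le\cE(h):=\int_0^1\big(h^2+G_a^2\,h'^2\big),$$
with equality only if $h$ is constant.
\end{Lem}

We use it in an entropic form. For a probability measure $\nu$ on $[0,1]$, let
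$$\Gamma_a(\nu)=\sup_\gamma\Big\{\int\log k_a\,d\gamma-D(\gamma\|\nu\otimes\nu)\Big\},\qquad\theta_a=\frac{2\lambda_a}{1+\lambda_a},$$
where $\gamma$ ranges over the laws on $[0,1]^2$ with both marginals equal to $\nu$. Appendix A.4 proves the following.

\begin{Cor}
If $a\in\mathbb R$ and $D(\nu)<\infty$, then $\Gamma_a(\nu)\le\theta_aD(\nu)$. The inequality is strict if $a>0$ and $\nu$ is not uniform.
\end{Cor}

Write $\lambda(s)=\lambda_a$ when $s=\sigma(\gamma_a)$, and put
$$\kappa(s,t)=\lambda(s)+\lambda(t)+3\lambda(s)\lambda(t).$$
Lemmas 1 and 2 and Corollary 1 lead to our main theorem (see Appendix A.5).

\begin{Thm}
For $s,t\in(-1/2,1)$,
$$J(s,t)=I(s)+I(t)\ \text{ if }\kappa(s,t)\le1,\qquad J(s,t)<I(s)+I(t)\ \text{ if }\kappa(s,t)>1.$$
For $s,t\in(0,1)$ the same holds for $J^+$. In other words,
$$\lim_{n\to\infty}\frac1n\log\frac{\PP(\xi_n\ge s,\ \xi_n'\ge t)}{\PP(\xi_n\ge s)\,\PP(\xi_n'\ge t)}$$
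exists, is zero if $\kappa(s,t)\le1$, and is positive if $\kappa(s,t)>1$.
\end{Thm}

In particular, the rate function is additive whenever $s\le0$ or $t\le0$. On the diagonal it is additive if and only if $t\le t_c$, where $t_c\in(0,1)$ is the unique solution of $\lambda(t_c)=1/3$.

The next theorem describes a null sample in which both coefficients happen to be large. Let $\cS(s,t)$ be the compact set of copulas $\mu$ of the pairs that attain $J^+(s,t)$, and let $\rho_n$ be Spearman's rank correlation. The proof is in Appendix A.6.

\begin{Thm}
Let $s,t\in(0,1)$. Under $H_0$ and conditionally on $\cA_n(s,t)$, $\mu_n$ lies in any given neighborhood of $\cS(s,t)$ with probability tending to one.
\begin{itemize}
\item[(i)] If $\kappa(s,t)\le1$, then $\cS(s,t)=\{\Pi\}$. If $\kappa(s,t)>1$, then $\Pi\notin\cS(s,t)$.
\item[(ii)] Let $\kappa(s,t)=1$, $s=\sigma(\gamma_a)$ and $t=\sigma(\gamma_b)$. Suppose $(s_j,t_j)\to(s,t)$, $\kappa(s_j,t_j)>1$ and $\mu_{(j)}\in\cS(s_j,t_j)$. Then $\epsilon_j=\{2D(\mu_{(j)})\}^{1/2}\to0$, and for suitable signs $\eta_j=\pm1$,
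$$\frac{\eta_j}{\epsilon_j}\int f\,d(\mu_{(j)}-\Pi)\to\iint f(u,v)\phi_b(u)\phi_a(v)\,du\,dv\qquad\text{for all bounded measurable }f.$$
\item[(iii)] The curve $\{\kappa=1\}$ has a neighborhood in $(0,1)^2$ with the following property. For each $(s,t)$ in it with $\kappa(s,t)>1$, there is $c>0$ such that
$$\PP\{\rho_n>c\mid\cA_n(s,t)\}\to\tfrac12\qquad\text{and}\qquad\PP\{\rho_n<-c\mid\cA_n(s,t)\}\to\tfrac12.$$
\end{itemize}
\end{Thm}

The transition is therefore continuous, and it breaks the symmetry $Y\mapsto-Y$. Up to and including the curve, the conditioned scatterplot is asymptotically uniform. Just beyond it, the scatterplot shows an increasing or a decreasing trend.

\section{Application to the symmetrized test}

For a rank statistic $T_n$, let $p_n$ be the exact p-value, that is, the null probability of a value at least as large as the observed one. If $-n^{-1}\log p_n$ converges almost surely under an alternative, we call the limit the \emph{exponent} of $T_n$. It is half the Bahadur slope, and the ratio of two exponents is the Bahadur relative efficiency \cite{bahadur}. The following theorem is proved in Appendix A.7.

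\begin{Thm}
Suppose $X$ and $Y$ are dependent and neither is a function of the other. Put $s=\xi(X,Y)$ and $t=\xi(Y,X)$, so that $s,t\in(0,1)$.
\begin{itemize}
\item[(i)] If $T_n=f_n(\xi_n,\xi_n')$ with $f_n$ nondecreasing in each argument, then almost surely
$$\limsup_{n\to\infty}\,(-n^{-1}\log p_n)\le J^+(s,t).$$
The symmetric statistic $J^+(\xi_n,\xi_n')$ has exponent $J^+(s,t)$, so it is optimal at all these alternatives simultaneously.
\item[(ii)] The statistic $\max\{\xi_n,\xi_n'\}$ has exponent $I(\max\{s,t\})$, and
$$\frac12\le\frac{I(\max\{s,t\})}{J^+(s,t)}<1.$$
The ratio is $1/2$ if and only if $s=t\le t_c$.
\item[(iii)] If $(s+t)/2\le t_c$, the average $(\xi_n+\xi_n')/2$ has exponent $2I((s+t)/2)$. In particular, it is optimal when $s=t\le t_c$.
\end{itemize}
\end{Thm}

For example, against any dependent law with an exchangeable copula and $\xi\le t_c$, the maximum needs asymptotically twice as many observations as the average to reach the same small p-value. By Theorem 1, the product of the two one-directional p-values has the optimal exponent when $\kappa(s,t)\le1$. When $\kappa(s,t)>1$, it overstates the evidence by an exponential factor.

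The threshold can be computed from \eqref{ode}. For $m\in(0,1)$, solve $y''=my-1/y$ with $y(0)=1$, $y'(0)=0$, up to the first point $T>0$ where $y=e^{-m/2}$. Then $a=2T\sqrt m$ and $G_a(x)=y(2Tx-T)/(2T)$, with $y$ extended evenly. We have $\lambda_a=1/3$ when the even solution of $F''=-2F/y^2$ first vanishes at $T$. Power series give
$$m\approx0.611,\qquad a\approx1.68,\qquad t_c\approx0.227,\qquad2I(t_c)\approx0.126.$$
These decimals are numerical approximations and are not used in any proof. They place the transition at probabilities of exponential order $e^{-0.126n}$, which for $n=100$ is about $3\times10^{-6}$.

\section{Discussion and conclusions}

We have determined the exact region in which the independence found in \cite{zhang} survives at the exponential scale. The mechanism is that the two coefficients interact only through the copula. A nonuniform copula costs the entropy $D(\mu)$ once, but it helps both directions. By Corollary 1, the savings are at most $\theta_aD(\mu)$ and $\theta_bD(\mu)$, and both bounds are approached by the same small perturbation of $\Pi$. The critical curve is $\theta_a+\theta_b=1$. The functional $\cH$ has the form of a Bethe free energy \cite{dm} on the graph, of degree four apart from end effects, that joins each observation to its neighbors in $X$ and in $Y$. The value $1/3$ is the usual linear instability threshold on the $4$-regular tree.

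Far beyond the curve the second direction adds little. A copula with $k=\lceil1/(1-t)\rceil$ diagonal blocks gives $J^+(t,t)\le\log\{2/(1-t)\}$. Since the Laplace law maximizes entropy for a given absolute moment, $I(t)\ge\log[3/\{2e(1-t)\}]$. Hence $J^+(t,t)-I(t)\le\log(4e/3)$, although $I(t)\to\infty$ as $t\to1$.

Three problems remain. For $\kappa>1$ we have only the variational formula for $J$, and we have proved the emergence of a monotone trend only near the curve. Our asymptotics are logarithmic, and it would be useful to have prefactors like those in \cite{bbfr}. Finally, Theorem 3 compares functions of $(\xi_n,\xi_n')$ at fixed alternatives. It does not address the weak local power shown in \cite{shi}, so the corresponding question for the multi-neighbor coefficient of Lin \& Han \cite{lh} is of interest.

\section*{Appendix}

\subsection*{A.1. Proof of Lemma 1}

\emph{Step 1: a fixed grid.} Under $H_0$, $\omega$ is uniform. Fix $k=2^d$ and divide $\{1,\dots,n\}$ into $k$ blocks according to the value of $\lceil ki/n\rceil$. The $r$th \emph{row word} lists the block numbers of $\omega(i)$ as $i$ runs through block $r$. The $c$th \emph{column word} lists the block numbers of $\omega^{-1}(j)$ as $j$ runs through block $c$. Let $N_{rc}$ be the number of $i$ in block $r$ with $\omega(i)$ in block $c$.

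The row words label each position by a cell $(r,c)$, and the column words label each value by a cell. A permutation produces given words exactly when it preserves these labels. Hence any row and column words with a common table $N$ have probability
\begin{equation}\label{words}
\frac1{n!}\prod_{r,c}N_{rc}!\,.
\end{equation}

Let $M_{rcc'}$ count the transitions $c\to c'$ in the $r$th row word, read cyclically, and define $M'_{crr'}$ from the column words. Both margins of the matrix $M_{r\cdot\cdot}$ equal $N_{r\cdot}$, and both margins of $M'_{c\cdot\cdot}$ equal $N_{\cdot c}$. The arrays $M/n$ and $M'/n$ differ by $O(1/n)$ from the masses that $P_n$ and $Q_n$ give to the $k^3$ grid cells.

A word is determined by its first letter and the ordered list of successors of each letter. So at most $k\prod_cN_{rc}!/\prod_{c,c'}M_{rcc'}!$ words have the counts $M_{r\cdot\cdot}$. Conversely, a connected directed multigraph with in-degree and out-degree $N_{rc}$ at each vertex $c$ has at least $\prod_c(N_{rc}-1)!$ Euler circuits starting with a given edge, by the BEST theorem \cite{best}. So if all counts are positive, there are at least $\prod_c(N_{rc}-1)!/\prod_{c,c'}M_{rcc'}!$ such words.

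By \eqref{words} and Stirling's formula, the probability of $(M,M')$ is at most $\exp\{-n\cH_k+O(\log n)\}$, with a matching lower bound when all counts are positive. Here
\begin{equation}\label{Hk}
\cH_k=H(U,V)-H(V'\mid U,V)-H(U'\mid U,V),
\end{equation}
where $H$ is the Shannon entropy of the block numbers under $M/n$ and $M'/n$. There are polynomially many pairs $(M,M')$, and every limit point of $(M/n,M'/n)$ is admissible in the discrete sense. Conversely, take a strictly positive admissible pair of arrays. We approximate $n$ times its table by an integer table $N$, rounding the entries outside the last row and column and filling in the rest from the block sizes. We then do the same for each $M_{r\cdot\cdot}$ and $M'_{c\cdot\cdot}$, with the margins given by $N$. The errors are $O(1)$. Strictly positive pairs are dense among admissible pairs, and \eqref{Hk} is continuous. Thus the cell masses of $(P_n,Q_n)$ satisfy the LDP with rate $\cH_k$, set to $\infty$ at inadmissible pairs.

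\emph{Step 2: refining the grid.} Dyadic cell masses are continuous on the compact set $\mathcal M$ and separate its points. The Dawson--G\"artner theorem \cite[Theorem 4.6.1]{dz} therefore gives the LDP on $\mathcal M$ with rate $\sup_k\cH_k$. The contraction principle gives $\cH_k\le\cH_{2k}$. A pair is admissible if and only if all its discretizations are. For an admissible pair, write $\MI_k$ for the mutual information of the block numbers. Then \eqref{Hk} becomes
$$\cH_k=\MI_k(V;(U,V'))+\MI_k(U;(V,U'))-\MI_k(U;V)\ \ge\ \MI_k(U;V).$$
Each term increases to the corresponding mutual information as the grid is refined. If $D(\mu)=\MI(U;V)=\infty$, then $\cH_k\to\infty$. Otherwise the chain rule gives $\cH_k\to\cH$.

\emph{Step 3: the coefficients.} Uniformly in $\omega$, $\xi_n=\sigma(P_n)+O(1/n)$ and $\xi_n'=\sigma(Q_n)+O(1/n)$. Contraction gives the LDP with rate $J$. We have $\cH\ge\MI(V;(U,V'))\ge\MI(V;V')$, so $J(s,t)\ge I(s)$. Taking $U$ independent of $(V,V')$ under $P$, and $V$ independent of $(U,U')$ under $Q$, gives $J(s,t)\le I(s)+I(t)$. As $I(0)=0$, the marginal rate is $I$.

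The function $J^+$ is nondecreasing, and it is lower semicontinuous by compactness. It is infinite if $\max\{s,t\}\ge1$, because $I(1)=\infty$. Let $s,t<1$. Take $\mu$ uniform on $l$ diagonal blocks, with $V'$ and $U'$ conditionally independent copies. This is an admissible pair $z'$ with $\sigma(P)=\sigma(Q)=1-1/l$ and $\cH=\log l$. Choose $l$ with $1-1/l>\max\{s,t\}$, and let $z$ attain $J^+(s,t)$.

Conditional entropy is concave, and the entropy of a mixture with weights $1-\epsilon,\epsilon$ exceeds the average entropy by at most the binary entropy $h_2(\epsilon)$. So \eqref{Hk} gives
$$\cH((1-\epsilon)z+\epsilon z')\le J^+(s,t)+\epsilon\log l+h_2(\epsilon).$$
This mixture has $\sigma(P)>s$ and $\sigma(Q)>t$. Hence $J^+$ is also upper semicontinuous, and the infima of $J$ over the open and the closed quadrant agree. This gives the stated limit. \qed

\subsection*{A.2. Proof of Lemma 2}

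(i) Let $s=\sigma(\gamma_a)$, which lies in $(-1/2,1)$ because $k_a>0$. For every copula $\gamma$,
\begin{equation}\label{tilt}
\int\log k_a\,d\gamma=D(\gamma_a)+\frac a3\{\sigma(\gamma)-s\},\qquad D(\gamma)=\int\log k_a\,d\gamma+D(\gamma\|\gamma_a).
\end{equation}
Thus $\gamma_a$ is the unique minimizer of $D-a\sigma/3$. It follows that $I(s)=D(\gamma_a)$, and that $a/3$ is a subgradient of the convex function $I$ at $s$ and at no other point. Mixtures of diagonal and antidiagonal block copulas show that $I$ is finite on $(-1/2,1)$, so it has a subgradient at each point there. The $\gamma_a$ are distinct, so this subgradient is unique. This proves (i).

(iii) Symmetry follows from the uniqueness of $g_a$. We have
\begin{equation}\label{inteq}
G(x)=\frac1{2a}\int_0^1\frac{e^{-a|x-y|}}{G(y)}\,dy.
\end{equation}
The kernel $e^{-a|x-y|}/(2a)$ is the Green function of $-d^2/dx^2+a^2$ with boundary conditions $f'(0)=af(0)$ and $f'(1)=-af(1)$. So $G$ satisfies these conditions and the differential equation in \eqref{ode}. Its maximum is interior, and there $aG\le1$. Equality would force $G\equiv1/a$, which violates the boundary conditions. Hence $aG<1$ and $G''<0$. By \eqref{inteq}, $|G'|\le aG$, so $G(x)/G(y)\le e^{a|x-y|}$ and
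\begin{equation}\label{Gbounds}
e^{-2a}\le2aG(x)^2\le1.
\end{equation}
If $h=K_af$, then $-(Gh)''+a^2Gh=f/G$ and $Gh$ satisfies the same boundary conditions as $G$. This reduces to $h-(G^2h')'=f$ with $h'(0)=h'(1)=0$. Therefore
\begin{equation}\label{ell}
\lambda_a=\frac1{1+\ell_a},\qquad\ell_a=\min_{\int h=0}\frac{\int G^2h'^2}{\int h^2},\qquad\pi^2\min G^2\le\ell_a\le\pi^2\max G^2.
\end{equation}
By Sturm--Liouville theory, $\ell_a$ is simple and $\phi_a$ changes sign once. Since $(G^2\phi_a')'=-\ell_a\phi_a$ and $\phi_a'$ vanishes at both ends, $\phi_a$ is strictly monotone.

(ii) Let $0<a<b$, and suppose $G_b-G_a$ has a nonnegative maximum. At an interior maximum point, \eqref{ode} would give $(G_b-G_a)''>0$. At an endpoint, the inward derivative would be $bG_b-aG_a>0$. Both are impossible, so $G_b<G_a$. Then \eqref{inteq} gives $G_a\le(b/a)e^{b-a}G_b$. Hence $G_a$ is continuous in $a$ in the uniform norm, and $\ell_a$ is continuous and strictly decreasing. The limits of $\lambda_a$ at $0$ and $\infty$ follow from \eqref{Gbounds}, \eqref{ell} and $aG<1$.

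The case $a=0$ is trivial. Let $a=-c<0$. Suppose that $F(x)=\int_0^xf(y)e^{cy}dy$ vanishes at $x=1$. Then
$$\iint f(x)f(y)e^{c|x-y|}\,dx\,dy=-2\int FF'e^{-2cy}dy=-2c\int F^2e^{-2cy}dy\le0.$$
So the quadratic form of $K_a$ is nonpositive on a hyperplane, and $K_a$ has at most one positive eigenvalue, counted with multiplicity. This is the eigenvalue $1$ of the constants. As $K_a$ is compact, $\lambda_a=0$. \qed

\subsection*{A.3. Proof of Lemma 3}

For constant $G$ this is the sharp Sobolev inequality on the circle \cite{bv,beckner}. We start from an integral identity of the kind used in \cite{bv}. The variable coefficient adds a cubic term, which we control by reflection and a Hardy-type bound. Write
$$\ell=\ell_a,\qquad p=q-1=1+\ell,\qquad\beta=G'/G,\qquad\cR(F)=\int_0^1\big(F'^2-\ell F^2/G^2\big).$$

\emph{Step 1: $\cR(F)\ge0$ for $F\in H_0^1(0,1)$.} Choose $v$ with $v'=F/G^2$ and $\int v=0$. By \eqref{ell},
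$$\int F^2/G^2=-\int F'v\le\|F'\|_2\Big(\ell^{-1}\int F^2/G^2\Big)^{1/2},$$
which is the claim.

\emph{Step 2: a stronger bound for odd functions.} We show that if $F\in H_0^1(0,1)$ is nonzero and $F(1-x)=-F(x)$, then
\begin{equation}\label{hardy}
\cR(F)>3p\int_0^1\beta^2F^2.
\end{equation}
By symmetry it suffices to work on $[0,1/2]$, and all integrals in this step are over that interval. Normalize $\int F'^2=1$, and put $w(x)=x(1-2x)$. Since $F(0)=F(1/2)=0$,
\begin{equation}\label{green}
\int F^2\le\frac1{4\pi^2},\qquad F(x)^2\le w(x).
\end{equation}
Let $m=a^2G(1/2)^2$. By \eqref{ode} and \eqref{ell}, $m\le\min\{1,a/2\}$ and $\ell\le\pi^2G(1/2)^2=\pi^2m/a^2$. On $[0,1/2]$ we have $\beta\ge0$, $\beta(0)=a$, $\beta(1/2)=0$, and
\begin{equation}\label{beta}
\beta'=a^2-G^{-2}-\beta^2<0,\qquad\beta''=2\beta G^{-2}-2\beta\beta'\ge2a^2\beta.
\end{equation}

We first bound the term with $\ell$. Let $L(x)=2\int_x^{1/2}\beta=\log\{G(1/2)^2/G(x)^2\}$. By \eqref{ode}, $G'^2-a^2G^2+2\log G$ is constant. Comparing its values at $0$ and $1/2$ gives $L(0)=m\le1$. Since $\beta$ is convex and vanishes at $1/2$, we get $L(x)\le L(0)(1-2x)^2$. Hence
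$$\ell/G^2\le\pi^2e^{L}\le\pi^2+\pi^2(e-1)(1-2x)^2.$$
Using \eqref{green} and $\int w(1-2x)^2=1/80$,
\begin{equation}\label{first}
\ell\int F^2/G^2\le\frac14+\frac{\pi^2(e-1)}{80}<0.462.
\end{equation}

We next bound $B=\int w\beta^2$. By \eqref{beta}, $\beta'^2-2a^2\beta^2$ is nonincreasing, and it is nonnegative at $1/2$. Therefore
$$(\beta^2)''=2\beta'^2+2\beta\beta''\ge8a^2\beta^2.$$
Since $(w^2)''=2(1-12w)$, integration by parts gives $\int(1-12w)\beta^2=\frac12\int w^2(\beta^2)''\ge0$. Integrating by parts again,
$$8a^2B\le\int w(\beta^2)''=a^2-4\int\beta^2\le a^2-48B.$$
So $B\le a^2/\{8(a^2+6)\}$, and by \eqref{green},
\begin{equation}\label{second}
3p\int\beta^2F^2\le\frac38\cdot\frac{a^2+\pi^2\min\{1,a/2\}}{a^2+6}\le\frac38\cdot\frac{4+\pi^2}{10}<0.521.
\end{equation}
Here we used that the middle expression increases on $(0,2]$ and decreases on $[2,\infty)$. The bounds \eqref{first} and \eqref{second} add up to less than $1$, which proves \eqref{hardy}.

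\emph{Step 3: minimizers are monotone.} The embedding of $H^1(0,1)$ in $C[0,1]$ is compact, so $\cE(h)/\|h\|_q^2$ has a minimizer. Constants have ratio $1$, so it suffices to prove that every minimizer is constant. Replacing $h$ by $|h|$ and rescaling, we may assume $h\ge0$ and
\begin{equation}\label{EL}
h-(G^2h')'=h^p,\qquad h'(0)=h'(1)=0.
\end{equation}
Then $h=K_a(h^p)$ is positive, and it is smooth. The second variation gives
\begin{equation}\label{secvar}
\cE(v)-p\int h^{p-1}v^2\ge0\qquad\text{whenever }\int h^pv=0.
\end{equation}
We now argue as in \cite{ch}. Differentiating \eqref{EL} shows that $y=Gh'$ satisfies
$$-(G^2y')'+(1-ph^{p-1})y=GG''y.$$
Let $v$ equal $y$ on one component of $\{y\ne0\}$ and $0$ elsewhere. Then the form in \eqref{secvar} equals $\int GG''v^2<0$. Two components would give a two-dimensional space on which the form is negative, contradicting \eqref{secvar}. So $h$ is monotone. After a reflection we may assume $h'\ge0$.

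\emph{Step 4: minimizers are constant.} Put $F=G^2h'\ge0$. Then $F\in H_0^1(0,1)$ and $F'=h-h^p$, so
$$F''=(1-ph^{p-1})\frac F{G^2}=-\frac{\ell F}{G^2}+\frac{pFF'}{G^2h}.$$
Multiplying by $-F$ and integrating by parts, with $F^2F'=(F^3)'/3$, gives
\begin{equation}\label{identity}
\cR(F)+\frac p3\int_0^1\frac{F^4}{G^4h^2}=-\frac{2p}3\int_0^1\frac{\beta F^3}{G^2h}=\frac{2p}3\int_{1/2}^1\frac{|\beta|}{G^2}\Big(\frac{F^3}h-\frac{\bar F^3}{\bar h}\Big),
\end{equation}
where a bar denotes composition with $x\mapsto1-x$. Let $F_o=(F-\bar F)/2$. On $[1/2,1]$ we have $h\ge\bar h$, so
$$\frac{F^3}h-\frac{\bar F^3}{\bar h}\le\frac{F^3-\bar F^3}h\le\frac{3|F_o|(F^2+\bar F^2)}h\le3|F_o|\Big(\frac{F^2}h+\frac{\bar F^2}{\bar h}\Big).$$
The right side of \eqref{identity} is therefore at most
\begin{equation}\label{amgm}
2p\int_0^1|\beta F_o|\frac{F^2}{G^2h}\le\frac p3\int_0^1\frac{F^4}{G^4h^2}+3p\int_0^1\beta^2F_o^2.
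\end{equation}
Since $G$ is symmetric, $\cR(F)=\cR(F-F_o)+\cR(F_o)$, which is at least $\cR(F_o)$ by Step 1. Thus $\cR(F_o)\le3p\int\beta^2F_o^2$, and \eqref{hardy} forces $F_o=0$. Now the left side of \eqref{amgm} is zero, so \eqref{identity} and Step 1 give $F=0$. \qed

\subsection*{A.4. Proof of Corollary 1}

We use the standard duality between hypercontractivity and entropy inequalities \cite{ag}. Let $c$ be the density of $\nu$, and let $\chi\in L^1(\nu)$. Apply the Gibbs variational inequality under $\nu\otimes\nu$ to the function $\log k_a(x,y)-\chi(x)-\chi(y)$. This gives
\begin{equation}\label{gibbs}
\Gamma_a(\nu)\le2\int\chi\,d\nu+\log\big\langle ce^{-\chi},K_a(ce^{-\chi})\big\rangle.
\end{equation}
For $a\le0$ take $\chi=0$. Since $\lambda_a=0$ and $k_a$ is bounded, $\langle c,K_ac\rangle\le(\int c)^2=1$, so $\Gamma_a(\nu)\le0$.

For $a>0$ take $\chi=(\theta_a/2)\log c$. Then $\Gamma_a(\nu)\le\theta_aD(\nu)+\log\langle f,K_af\rangle$, where $f=c^{1/(1+\lambda_a)}$ has $\|f\|_{1+\lambda_a}=1$. The exponent conjugate to $1+\lambda_a$ is $q$. With $h=K_af$, Lemma 2(iii), H\"older's inequality and Lemma 3 give
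$$\cE(h)=\langle f,h\rangle\le\|h\|_q\le\cE(h)^{1/2}.$$
Hence $\langle f,K_af\rangle\le1$. Equality forces $h$ to be constant, and then so is $f=h-(G^2h')'$. \qed

\subsection*{A.5. Proof of Theorem 1}

Let $s=\sigma(\gamma_a)$ and $t=\sigma(\gamma_b)$. Note that
\begin{equation}\label{kappa}
1-\theta_a-\theta_b=\frac{1-\kappa(s,t)}{(1+\lambda_a)(1+\lambda_b)}.
\end{equation}
Consider a pair with $\cH(P,Q)<\infty$. Let $\mu_u$ be the law of $V$ given $U=u$, and $\mu^v$ the law of $U$ given $V=v$. Given $U=u$, both $V$ and $V'$ have law $\mu_u$. So the definition of $\Gamma_a$ gives
$$\MI_P(V;V'\mid U)\ge E_P\log k_a(V,V')-\int\Gamma_a(\mu_u)\,du.$$
The law of $(V,V')$ is a copula, so \eqref{tilt} evaluates the first term on the right. Treating $Q$ in the same way, we obtain
\begin{equation}\label{master}
\begin{split}
\cH(P,Q)\ge{}&I(s)+I(t)+\frac a3\{\sigma(P)-s\}+\frac b3\{\sigma(Q)-t\}\\
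&+\Big\{D(\mu)-\int\Gamma_a(\mu_u)\,du-\int\Gamma_b(\mu^v)\,dv\Big\}.
\end{split}
\end{equation}
We have $\int D(\mu_u)\,du=\int D(\mu^v)\,dv=D(\mu)$. By Corollary 1, the last bracket is at least $(1-\theta_a-\theta_b)D(\mu)$.

If $\kappa\le1$, this bracket is nonnegative by \eqref{kappa}, so $J(s,t)\ge I(s)+I(t)$. If also $s,t>0$, then $a,b>0$ and the same bound holds for $J^+$. Lemma 1 gives the reverse inequalities.

If $\kappa>1$, then $a,b>0$. For small $\epsilon>0$, let $P$ and $Q$ have the densities
$$k_a(v,v')\Big\{1+\epsilon\,\phi_b(u)\frac{\phi_a(v)+\phi_a(v')}{1+\lambda_a}\Big\},\qquad k_b(u,u')\Big\{1+\epsilon\,\phi_a(v)\frac{\phi_b(u)+\phi_b(u')}{1+\lambda_b}\Big\}.$$
This pair is admissible, and $\mu$ has density $1+\epsilon\phi_b(u)\phi_a(v)$. The laws of $(V,V')$ and $(U,U')$ are exactly $\gamma_a$ and $\gamma_b$, so $\sigma(P)=s$ and $\sigma(Q)=t$. Up to errors $O(\epsilon^3)$,
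$$D(P)=I(s)+\frac{\epsilon^2}{1+\lambda_a},\qquad D(Q)=I(t)+\frac{\epsilon^2}{1+\lambda_b},\qquad D(\mu)=\frac{\epsilon^2}2.$$
Therefore
$$\cH=D(P)+D(Q)-3D(\mu)=I(s)+I(t)+\frac{\epsilon^2}2(1-\theta_a-\theta_b)+O(\epsilon^3).$$
This gives $J^+(s,t)\le J(s,t)<I(s)+I(t)$. The last statement of the theorem follows from Lemma 1, since $I$ is continuous and increasing on $[0,1)$. \qed

\subsection*{A.6. Proof of Theorem 2}

Let $W$ be an open neighborhood of $\cS(s,t)$. For small $\delta>0$, compactness and lower semicontinuity show that the minimum of $\cH$ over $\{\sigma(P)\ge s-\delta,\ \sigma(Q)\ge t-\delta,\ \mu\notin W\}$ exceeds $J^+(s,t)$. By Lemma 1, $\PP\{\mu_n\notin W\mid\cA_n(s,t)\}\to0$.

\emph{Part (i).} If $\kappa\le1$ and $\mu\ne\Pi$, the strict inequality in Corollary 1 makes the last bracket in \eqref{master} positive. So such a pair does not attain $J^+$. If $\mu=\Pi$, that bracket is nonnegative for every $(s,t)$, whereas $J^+<I(s)+I(t)$ when $\kappa>1$.

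\emph{Part (ii).} We first identify the near-extremizers of Corollary 1.

\smallskip\noindent\textbf{Claim.} \emph{Let $a_j\to a>0$, $0<D(\nu_j)<\infty$ and $\Gamma_{a_j}(\nu_j)/D(\nu_j)\to\theta_a$. Then $D(\nu_j)\to0$ and $(\int\phi_a\,d\nu_j)^2\sim2D(\nu_j)$.}
\smallskip

It suffices to prove this along a subsequence of any given subsequence. By Appendix A.2, $k_{a_j}\to k_a$ uniformly. So $\Gamma_{a_j}(\nu_j)$ is bounded above, and $D(\nu_j)$ is bounded. Assume $\nu_j\to\nu$ weakly and $D(\nu_j)\to d$. Relative entropy is jointly lower semicontinuous, so
$$\theta_ad\le\Gamma_a(\nu)\le\theta_aD(\nu)\le\theta_ad.$$
By Corollary 1, $\nu$ is uniform and $d=0$.

Put $\delta_j=\{2D(\nu_j)\}^{1/2}$, and write the density of $\nu_j$ as $1+\delta_jr_j$. Pinsker's inequality gives $\|r_j\|_1\le1$, so we may assume that $r_j$ converges weakly to a signed measure $r$ of total mass zero. Let $\psi$ be continuous with $\int\psi=0$. From $\int\delta_j\psi\,d\nu_j\le D(\nu_j)+\log\int e^{\delta_j\psi}$ we get $\int\psi\,dr\le(1+\|\psi\|_2^2)/2$. Hence $r\in L^2$ and $\|r\|_2\le1$.

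Now take $\chi=\delta_j\psi$ in \eqref{gibbs}. In $L^1$,
$$(1+\delta_jr_j)e^{-\delta_j\psi}=1+\delta_j(r_j-\psi)+\delta_j^2(\psi^2/2-r_j\psi)+O(\delta_j^3).$$
Since $K_{a_j}1=1$, this yields
$$\Gamma_{a_j}(\nu_j)\le\delta_j^2\big\{\|\psi\|_2^2+\langle r_j-\psi,K_{a_j}(r_j-\psi)\rangle\big\}+O(\delta_j^3).$$
In the limit, $\lambda_a/(1+\lambda_a)\le\|\psi\|_2^2+\langle r-\psi,K_a(r-\psi)\rangle$. By density this holds for all $\psi\in L^2$ with mean zero. Choosing $\psi=\lambda_ar/(1+\lambda_a)$ gives
$$\lambda_a^2+\lambda_a\le\lambda_a^2\|r\|_2^2+\langle r,K_ar\rangle.$$
As $\lambda_a$ is simple and $\|r\|_2\le1$, we conclude that $r=\pm\phi_a$. This proves the claim.

Let $a_j,b_j$ correspond to $s_j,t_j$, and abbreviate $\mu=\mu_{(j)}$. By Theorem 1, the last bracket in \eqref{master} is negative for $\mu$. With Corollary 1 this gives
$$0\le\int\{\theta_{a_j}D(\mu_u)-\Gamma_{a_j}(\mu_u)\}\,du\le(\theta_{a_j}+\theta_{b_j}-1)D(\mu)=o(\epsilon_j^2),$$
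and the integrand is nonnegative. By Markov's inequality there are sets $\Omega_j$ with $\int_{\Omega_j}D(\mu_u)\,du\sim D(\mu)$, on which $0<D(\mu_u)<\infty$ and $\Gamma_{a_j}(\mu_u)/D(\mu_u)\to\theta_a$ uniformly. The claim then holds uniformly on $\Omega_j$. So the function $A_j(u)=1_{\Omega_j}(u)\int\phi_a\,d\mu_u$ satisfies $\|A_j\|_\infty\to0$ and $\|A_j\|_2\sim\epsilon_j$. In particular $\epsilon_j\to0$.

The function $\alpha_j(u,v)=A_j(u)\phi_a(v)$ thus satisfies
$$\int\alpha_j\,d\Pi=0,\qquad\|\alpha_j\|_\infty\to0,\qquad\int\alpha_j\,d\mu=\|\alpha_j\|_2^2\sim\epsilon_j^2.$$
The other direction gives a function $\alpha_j'(u,v)=\phi_b(u)B_j(v)$ with the same properties. Whenever $\int\psi_j\,d\Pi=0$ and $\|\psi_j\|_\infty\to0$, the Gibbs inequality gives
\begin{equation}\label{small}
\int\psi_j\,d\mu\le\tfrac12\epsilon_j^2+\tfrac12(1+o(1))\|\psi_j\|_2^2.
\end{equation}
Taking $\psi_j=(\alpha_j+\alpha_j')/2$ shows that $\|\psi_j\|_2^2\ge(1-o(1))\epsilon_j^2$. By the parallelogram law, $\|\alpha_j-\alpha_j'\|_2=o(\epsilon_j)$. So $\alpha_j$ is within $o(\epsilon_j)$ of its projection on the functions of the form $\phi_b(u)B(v)$, and this projection is a multiple of $\phi_b(u)\phi_a(v)$. Hence $\eta_j\alpha_j/\epsilon_j\to\phi_b(u)\phi_a(v)$ in $L^2$ for suitable signs $\eta_j$.

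Finally, let $f$ be bounded with $\int f\,d\Pi=0$, and take $\psi_j=\alpha_j+\tau\epsilon_jf$ in \eqref{small}. Then
$$\frac\tau{\epsilon_j}\Big(\int f\,d\mu-\langle f,\alpha_j\rangle\Big)\le\frac{\tau^2}2\|f\|_2^2+o(1).$$
Letting $j\to\infty$ and then $\tau\to0$ from each side proves (ii).

\emph{Part (iii).} Let $\rho(\mu)=12\int(u-\frac12)(v-\frac12)\,d\mu$, so that $\rho_n=\rho(\mu_n)+O(1/n)$. Since $\phi_a$ and $\phi_b$ are strictly increasing, (ii) shows that $|\rho(\mu_{(j)})|/\epsilon_j$ has a positive limit. So each point of the curve has a neighborhood in which $\kappa(s,t)>1$ implies that $\rho$ does not vanish on $\cS(s,t)$. By compactness, $|\rho|\ge2c$ on $\cS(s,t)$ for some $c>0$, and hence $\PP\{|\rho_n|>c\mid\cA_n(s,t)\}\to1$. Replacing $Y$ by $-Y$ preserves $\PP$, $\xi_n$ and $\xi_n'$, and changes the sign of $\rho_n$. The two signs are therefore equally likely. \qed

\subsection*{A.7. Proof of Theorem 3}

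Almost surely $(\xi_n,\xi_n')\to(s,t)$ \cite[Theorem 1.1]{chatterjee}.

(i) For $\delta>0$, monotonicity gives $p_n\ge\PP\{\cA_n(s+\delta,t+\delta)\}$ for all large $n$. Lemma 1 and the continuity of $J^+$ give the upper bound. Now let $T_n=J^+(\xi_n,\xi_n')$ and $c<J^+(s,t)$. The observed $T_n$ eventually exceeds $c$. The set $\{J^+\ge c\}$ is closed and $J\ge c$ on it, so $p_n\le e^{-nc+o(n)}$.

(ii) The null tail of the maximum lies between that of $\xi_n$ and twice that of $\xi_n$. This gives the exponent. We have $J^+(s,t)\le I(s)+I(t)\le2I(\max\{s,t\})$. By Theorem 1 and the strict monotonicity of $I$ on $[0,1)$, both are equalities exactly when $s=t\le t_c$. For the strict inequality, assume $s\ge t$. Since $\lambda(s)<1$ and $\lambda(0+)=0$, there is $t'\in(0,t]$ with $\kappa(s,t')\le1$. Then
$$J^+(s,t)\ge J^+(s,t')=I(s)+I(t')>I(s).$$

(iii) Let $0<x\le t_c$. Apply \eqref{master} at the point $(x,x)$, where $a=b>0$. It shows that $\cH\ge2I(x)$ whenever $\sigma(P)+\sigma(Q)\ge2x$. Hence $\PP(\xi_n+\xi_n'\ge2x)\le e^{-2nI(x)+o(n)}$. For every $x\in(0,1)$, this probability is at least $\PP\{\cA_n(x,x)\}\ge e^{-2nI(x)+o(n)}$. Letting $x$ tend to $(s+t)/2$ from each side completes the proof. \qed

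\end{document}
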